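\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\oR}{\overline{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf
Targeted lockdowns in reciprocal SIR networks:\\
How far from optimal are local infection thresholds?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a homogeneous SIR population, holding the fraction of infected at a threshold is the cheapest way to respect a hospital capacity. On a network the planner must also decide whom to lock down, and thereby who becomes immune. We analyze the decentralized policy in which each group locks down only when its own fraction of infected is close to a common threshold. We assume reciprocal contacts, equal per capita costs, fully effective lockdowns, and an infection that is initially present, and below the threshold, in every group. Our main result is that for every horizon, finite or infinite, the economic cost of this policy is $O(\oR)$ times that of the best targeted, time-varying lockdown respecting the threshold, up to an additive term that does not grow with the horizon. Here $\oR$ is the largest reproduction number of a group. The factor depends neither on the number of groups nor on their sizes, and the policy uses no knowledge of the network. The proof determines the optimal cost, within the same factor, through a family of static concave programs. A similar bound holds for the sum of economic and quadratic congestion costs, relative to the optimum for a slightly more transmissible disease. Finally, when an infection costs more than a lockdown lasting until the horizon, a low threshold is asymptotically within a factor two of the optimal total cost, whatever $\oR$ is. Beating this factor is at least as hard as beating it for vertex cover.
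\end{abstract}

\section{INTRODUCTION}
Lockdowns are expensive, and much of their cost can be saved by directing them at the right regions or social groups \cite{acemoglu}. Finding the right targets appears to require both a detailed contact network and the solution of a large non-convex optimal control problem. In practice, restrictions are often triggered by something much simpler, namely the local number of cases. Trigger rules of this kind have been examined by simulation \cite{ferguson,bisin}. This paper asks how much can be lost by using them.

For a homogeneous population there is good evidence that little is lost. Miclo, Spiro and Weibull \cite{miclo} minimize the cost of the intervention under a cap on the fraction of infected. They prove that it is optimal to let the epidemic reach the cap and to hold it there until herd immunity (see \cite{freddi} for bounded controls). Cianfanelli, Parise, Acemoglu, Como and Ozdaglar \cite{cianfanelli}, whose work is our starting point, use the model of \cite{alvarez}, where hospital congestion enters as a quadratic cost. They compare the exact cost of two feedback policies with a lower bound on the optimum. For the parameters that they test, stabilizing the infected is nearly optimal and is better than stabilizing the reproduction number. They leave the extension to networks open.

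On networks, the theory has mostly followed the spectral approach \cite{nowzari}, which looks for the cheapest intervention that brings the reproduction number below one. This static problem is tractable for suitably convex costs \cite{preciado,ma}. Linear economic losses are considered in \cite{birge}, and for the removal of nodes or edges \cite{saha} gives bicriteria approximations with polylogarithmic ratios. The predictive controller of \cite{talaei} imposes the spectral constraint over time, and guarantees feasibility and decay but not optimality. These methods need the contact network. Moreover, they are not compared with controls that let immunity build up, which are the relevant ones for long horizons. We know of no earlier policy for network SIR whose cost, up to herd immunity, is provably within a factor of the optimal targeted lockdown that is independent of the size of the network.

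We prove three guarantees for the rule in which each group locks down only when its own fraction of infected is near a threshold $\iota$. All of them assume reciprocal contacts, equal per capita costs and recovery rates, fully effective lockdowns, no initial immunity, and an initial fraction of infected in $(0,\iota]$ in every group. The first and main one (Theorem~\ref{th:cap}) concerns the capacity problem of \cite{miclo}. For every horizon, the economic cost of the rule is at most about $72\oR$ times the optimum, plus a term of order $\oR+\max_j\ln(1/i_j(0))$. Here $\oR$ is the largest reproduction number of a group and $i_j(0)$ is the initial fraction of infected in group $j$. The second (Theorem~\ref{th:soft}) concerns the objective of \cite{cianfanelli}. It bounds economic plus congestion cost by $O(\oR/\varepsilon)$ times the optimum for a disease that is $1+\varepsilon$ times as transmissible, again up to an additive term. The third (Theorem~\ref{th:two}) covers the whole objective of \cite{cianfanelli} when the cost of an infection is large relative to the horizon. There a low threshold gives a factor that tends to two for long horizons and sharp triggers, independently of $\oR$.

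The main difficulty is that the optimal control may immunize other groups than the rule does, and in another order, so the two trajectories cannot be compared directly. We compare both with a static variational problem. On the side of the rule, we sort the epidemic curve of each group in time. On the side of the optimum, we bound the speed at which any control can produce immunity. We stress that our constants are not optimized, and that for long horizons we do not compare the baseline (linear) mortality of the rule with that of the optimum.

\section{Model and problem formulation}
The population consists of $n$ groups, with shares $N_j>0$ that sum to one. We let $s_j,i_j,r_j$ be the fractions of group $j$ that are susceptible, infected and recovered. A \emph{control} is a measurable function $L(t)\in[0,1]^n$, where $L_j$ is the fraction of group $j$ in lockdown, and we write $z_j:=1-L_j$. Time is measured in mean infectious periods. With the pairwise matching of \cite{acemoglu,alvarez} and full compliance, the dynamics is
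\begin{equation}\label{eq:sir}
\begin{cases}
\dot s_j=-s_jz_j\sum_k\beta_{jk}z_ki_k\\
\dot i_j=s_jz_j\sum_k\beta_{jk}z_ki_k-i_j\\
\dot r_j=i_j,
\end{cases}
\end{equation}
where $M=(\beta_{jk})$ is a nonnegative matrix. We denote by $a_j:=1-s_j=i_j+r_j$ the fraction ever infected. The following assumption, in which $\iota\in(0,1/2]$ is the threshold, is in force throughout.

\begin{assumption}\label{as:main}
(i) Contacts are reciprocal, i.e., $N_j\beta_{jk}=N_k\beta_{kj}$ for all $j,k$. (ii) For every $j$, $0<i_j(0)\le\iota$, $r_j(0)=0$ and $s_j(0)=1-i_j(0)$.
\end{assumption}\medskip

Part (i) says that group $j$ has as many contacts with group $k$ as $k$ has with $j$. It holds, for instance, for the mobility-based matrices of \cite{ma}. Part (ii) implies that $s_j$ and $i_j$ stay positive. We set
\[
\Lambda:=\max_j\ln\frac1{i_j(0)}\ \ge\ \ln\frac1\iota .
\]
Products, powers and inequalities of vectors are componentwise, and
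\[
\ip{x}{y}:=\sum_jN_jx_jy_j,\qquad \|x\|_p^p:=\sum_jN_j|x_j|^p .
\]
Reciprocity means that $M$ is self-adjoint for this inner product.

\subsection*{Reproduction number}
The controlled reproduction number $R_L(t)$ is the spectral radius of the matrix $(s_jz_j\beta_{jk}z_k)$. By reciprocity, one infected member of group $j$ causes $\sum_k\beta_{jk}$ infections in a fully susceptible population without lockdown. We let
\[
\oR:=\max\Big\{1,\ \max_j\sum_k\beta_{jk}\Big\}.
\]
We shall also use the quadratic form
\[
Q(w):=\ip{w}{Mw}-\|w\|_2^2 .
\]
It takes a positive value at some $w\ge0$ if and only if the spectral radius of $M$ exceeds one.

\subsection*{Optimal control}
Given a horizon $T\in(0,+\infty]$, the \emph{economic cost} of a control is
\[
E(L):=\int_0^T\|L(t)\|_1\,dt .
\]
We consider two ways of accounting for hospitals. The first is the network version of \cite{miclo}, where $\iota$ is the capacity of each group:
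\begin{equation}\label{eq:cap}
i_j(t)\le\iota\qquad\text{for all $j$ and $t$}.
\end{equation}
We let $E_{opt}$ be the infimum of $E(L)$ over the controls that satisfy \eqref{eq:cap}.

The second is the network version of \cite{cianfanelli}. There is no constraint, but lethality in group $j$ is $\gamma_d(i_j)=\gamma_0+\gamma_1i_j$, with $\gamma_0,\gamma_1\ge0$, and deaths have weight $\kappa>0$. The total cost is
\begin{equation}\label{eq:cost}
C(L):=E(L)+\kappa\gamma_0\int_0^T\|i\|_1dt+\kappa\gamma_1\int_0^T\|i\|_2^2\,dt .
\end{equation}
We call the last two terms \emph{baseline mortality} and \emph{congestion cost}, and let $C_{opt}$ be the infimum of $C(L)$ over all controls. In both problems the planner knows the network, the state and the horizon, and may vary the lockdown of each group arbitrarily fast.

\section{Two feedback policies}
We now carry the two policies of \cite{cianfanelli} over to networks.

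\subsection{Policy A: controlling the reproduction number}
This policy applies to all groups the smallest common lockdown for which $R_L(t)$ does not exceed a target. No such policy admits a guarantee in terms of $\oR$. Indeed, take two groups with $N_1=\eta$, $\beta_{11}=2$, and all other rates zero. A control with $L_1=L_2$ that satisfies \eqref{eq:cap} still does so if $L_2$ is replaced by zero. It therefore costs at least $E_{opt}/\eta$, and $\eta$ is arbitrary. To do better through the reproduction number one has to target the lockdown, which the spectral methods do by using the matrix $M$.

\subsection{Policy B: controlling the local fraction of infected}
Fix $\delta\in(0,1)$. By Policy B we mean any control that satisfies \eqref{eq:cap} and
\begin{equation}\label{eq:B}
L_j(t)>0\ \Longrightarrow\ i_j(t)\ge(1-\delta)\iota .
\end{equation}
One example is the Lipschitz feedback
\[
L_j=\min\Big\{1,\ \max\Big\{0,\ \frac{i_j-(1-\delta)\iota}{\delta\iota}\Big\}\Big\}.
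\]
Another is the on-off rule that closes group $j$ completely when $i_j$ reaches $\iota$, and reopens it when $i_j$ has fallen to $(1-\delta)\iota$. Both satisfy \eqref{eq:cap}, because $\dot i_j=-i_j$ when $L_j=1$. In both, a group observes only its own fraction of infected, and knows nothing of $M$, $s$ or $T$.

We write $E_B$ and $C_B$ for the costs of Policy B, and set
\[
\omega:=(1-\delta)^{-2},\qquad v:=i/\iota,\qquad y:=zv .
\]
Thus $\omega$ is close to one for a sharp trigger. Under Policy B we have $0\le y\le v\le1$, and \eqref{eq:B} gives $L_j\le1-z_j^2\le\omega(v_j^2-y_j^2)$. Hence
\begin{equation}\label{eq:EB}
E_B\le\omega\int_0^T\big(\|v\|_2^2-\|y\|_2^2\big)dt .
\end{equation}

\section{Results}
We first derive two inequalities for the controlled dynamics. We then treat arbitrary horizons, and finally the suppression regime.

\subsection{Two inequalities}
The first lemma shows that a control which holds many groups at the threshold makes $\ip{y}{My}$ large.

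\begin{lemma}\label{lem:energy}
Let $T<+\infty$ and let the control satisfy \eqref{eq:cap}. Then, almost everywhere,
\begin{equation}\label{eq:flow}
s_j\,y_j(My)_j=v_j(v_j+\dot v_j),
\end{equation}
and
\begin{equation}\label{eq:energy}
\int_0^T\ip{y}{My}\,dt\ \ge\int_0^T\big(\|v\|_2^2+\ip{a}{v^2}\big)dt-1 .
\end{equation}
\end{lemma}\medskip
\begin{proof}
By \eqref{eq:sir}, $v_j+\dot v_j=s_jz_j(My)_j$. Multiplying by $v_j$ gives \eqref{eq:flow}. Both sides of \eqref{eq:flow} are nonnegative and $1/s_j\ge1+a_j$, so
\[
y_j(My)_j\ge(1+a_j)v_j^2+(1+a_j)v_j\dot v_j .
\]
Since $v_j\le1$ and $a_j$ is nondecreasing, an integration by parts yields
\[
\int_0^T(1+a_j)v_j\dot v_j\,dt\ge-\frac{1+a_j(0)}2-\frac{a_j(T)-a_j(0)}2\ge-1 .
\]
Summing with weights $N_j$ gives \eqref{eq:energy}.
\end{proof}\medskip

The second lemma shows that, whenever $Q(w)>0$, every control must answer with lockdown or with immunity. Its pointwise step is the familiar symmetrization behind variational formulas for the principal eigenvalue (see, e.g., \cite{donsker}).

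\begin{lemma}\label{lem:growth}
Consider any control, and let $d:=1-\sqrt s$. Let $t_1\le T$ be finite, let $w:[0,t_1]\to[0,1]^n$ have nonincreasing components, and put $p:=w\,(Mw)$. Then
\begin{equation}\label{eq:growth}
\int_0^{t_1}Q(w)\,dt\ \le\ \Lambda+2\int_0^{t_1}\ip{p}{L+d}\,dt .
\end{equation}
\end{lemma}\medskip
\begin{proof}
We use \eqref{eq:sir}, and then apply the arithmetic-geometric mean inequality to the terms $(j,k)$ and $(k,j)$, which have the same weight by reciprocity:
\begin{align*}
\sum_jN_jw_j^2\Big(\frac{d}{dt}\ln i_j+1\Big)
&=\sum_{j,k}N_j\beta_{jk}z_jz_k\,s_jw_j^2\frac{i_k}{i_j}\\
&\ge\sum_{j,k}N_j\beta_{jk}z_jz_k\sqrt{s_js_k}\,w_jw_k .
\end{align*}
The four factors of $z_jz_k\sqrt{s_j}\sqrt{s_k}$ lie in $[0,1]$, so their product is at least $1-L_j-L_k-d_j-d_k$. Using reciprocity again,
\[
Q(w)-2\ip{p}{L+d}\le\sum_jN_jw_j^2\,\frac{d}{dt}\ln i_j .
\]
For $h\in(0,1)$, the set $\{t:w_j(t)^2>h\}$ is an initial interval of some length $t_h\ge0$. Since $i_j\le1$, Fubini's theorem gives
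\[
\int_0^{t_1}w_j^2\,\frac{d}{dt}\ln i_j\,dt=\int_0^1\ln\frac{i_j(t_h)}{i_j(0)}\,dh\le\Lambda ,
\]
and \eqref{eq:growth} follows.
\end{proof}\medskip

We need $w$ to be monotone because a control may push the infection to an exponentially small level early on, and afterwards leave the system unstable for a long time at no cost.

\subsection{Arbitrary horizon}
For $\tau\ge0$ define
\begin{equation}\label{eq:G}
G(\tau):=\max_{w\in[0,1]^n}\big\{Q(w)-\tau\|w\|_3^3\big\},
\end{equation}
and let
\begin{equation}\label{eq:J}
J:=\frac1\iota\int_0^{\Theta}G(\tau)\,d\tau,\qquad\Theta:=\min\{1,\iota T\}.
\end{equation}
The function $G$ is nonincreasing, and $0\le G\le\oR$. The cubic term has a simple meaning. A group whose fraction of infected is $\iota w_j$ during a time $\tau/\iota$ acquires immunity $\tau w_j$, and to first order this lowers $Q(w)$ by $N_j\tau w_j^3$. In the variables $w_j^2$ the objective in \eqref{eq:G} is concave, so $G$ can be evaluated by convex optimization.

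We write $Q_\varepsilon$, $J_\varepsilon$ and $C^\varepsilon_{opt}$ for the quantities obtained when $M$ is replaced by $(1+\varepsilon)M$ and all other data are unchanged. The next two propositions show that $J$ governs both the cost of Policy B and the optimal cost.

\begin{proposition}\label{prp:upper}
Under Policy B, for every $\varepsilon\ge0$,
\[
\frac{E_B}{\omega}+\frac{\varepsilon}{\iota^2}\int_0^T\|i\|_2^2\,dt\ \le\ 2J_\varepsilon+1+\varepsilon .
\]
In particular, $E_B\le\omega(2J+1)$.
\end{proposition}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{proposition}\label{prp:lower}
Every control that satisfies \eqref{eq:cap} obeys
\begin{equation}\label{eq:lowerA}
J\le36\oR\,E(L)+19(\Lambda+\oR).
\end{equation}
Every control, whether or not it satisfies \eqref{eq:cap}, obeys
\begin{equation}\label{eq:lowerB}
J\le36\oR\Big(E(L)+\frac1{\iota^2}\int_0^T\|i\|_2^2\,dt\Big)+19(\Lambda+\oR).
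\end{equation}
\end{proposition}
\begin{proof}
The proof is in the Appendix.
\end{proof}\medskip

For Proposition~\ref{prp:upper}, we rearrange each curve $y_j(\cdot)$ in decreasing order. This aligns the peaks of all groups, which can only increase $\int Q(y)\,dt$, and it makes the order in which groups are infected irrelevant. For Proposition~\ref{prp:lower}, we apply Lemma~\ref{lem:growth} to the maximizers in \eqref{eq:G}, run ten times faster than the epidemic. The final size relation then shows that immunity cannot keep up, so the control has to pay with lockdown. Together the two bounds give our main result.

\begin{theorem}\label{th:cap}
Under Assumption~\ref{as:main}, for every $T\in(0,+\infty]$,
\begin{equation}\label{eq:main}
E_B\le\omega\big[\,72\oR\,E_{opt}+39(\Lambda+\oR)\big].
\end{equation}
Moreover,
\begin{equation}\label{eq:formula}
\frac{J-19(\Lambda+\oR)}{36\oR}\ \le\ E_{opt}\ \le\ 2J+1 .
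\end{equation}
\end{theorem}\medskip
\begin{proof}
The lower bound in \eqref{eq:formula} is \eqref{eq:lowerA}. Combining it with $E_B\le\omega(2J+1)$ and $\oR\ge1$ gives \eqref{eq:main}. Policy B satisfies \eqref{eq:cap} for every $\delta$, so letting $\delta\to0$ gives the upper bound in \eqref{eq:formula}.
\end{proof}\medskip

\begin{remark}
If the spectral radius of $M$ exceeds one, a small multiple of a Perron vector shows that $G(1)>0$. Also, $J\ge G(1)\min\{T,1/\iota\}$. For a given network, the additive terms are therefore negligible when $\min\{T,1/\iota\}$ is large compared with $\Lambda$. As a check, take one group with $\beta=1+b$ and $T=+\infty$. Then $\iota J\sim2b^2/3$ as $b\to0$, while the exact economic cost computed in \cite{cianfanelli} is about $b^2/(4\iota)$ when $\iota\ll b^2$.
\end{remark}\medskip

\begin{remark}
Suppose that the capacities $\iota_j\in[\iota/K,\iota]$ differ across groups, that $i_j(0)\le\iota_j$, and that each group uses its own threshold. Then \eqref{eq:B} holds with $(1-\delta)/K$ in place of $1-\delta$, and every feasible control satisfies \eqref{eq:cap}. Hence \eqref{eq:main} holds with $K^2\omega$ in place of $\omega$.
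\end{remark}\medskip

\begin{remark}
Reciprocity cannot be dropped. Take two groups with $N_1=\eta$, $\beta_{12}=1/2$, $\beta_{21}=8$ and $\beta_{11}=\beta_{22}=0$. Let $\delta<1/2$, $i_j(0)=\iota/2$ and $\iota(T+1)=1/4$. Closing group 1 satisfies \eqref{eq:cap} at cost $\eta T$. Under Policy B we have $\dot i_1\le\iota/2-i_1$, so group 1 is never locked down. Since $s_j\ge3/4$, we get $\frac d{dt}\ln(i_1i_2)\ge3z_2-2$, and thus $E_B\ge(1-\eta)(T-2\Lambda)/3$. This violates \eqref{eq:main} for small $\eta$ and large $T$.
\end{remark}\medskip

We now turn to the objective \eqref{eq:cost}, where the threshold is a design parameter. We set it at the level where congestion costs as much as a complete lockdown. This choice does not depend on the network.

\begin{theorem}\label{th:soft}
Let Assumption~\ref{as:main} hold with $\iota=(\kappa\gamma_1)^{-1/2}$. Then, for every $T\in(0,+\infty]$,
\[
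E_B\le\omega\big[\,72\oR\,C_{opt}+39(\Lambda+\oR)\big],
\]
and, for every $\varepsilon\in(0,1/2]$,
\[
C_B\le\max\Big\{\omega,\frac1\varepsilon\Big\}\big[108\oR\,C^\varepsilon_{opt}+59(\Lambda+\oR)\big]+\kappa\gamma_0 .
\]
\end{theorem}\medskip
\begin{proof}
With this threshold, $\iota^{-2}\int\|i\|_2^2\,dt$ is the congestion cost, so \eqref{eq:lowerB} gives $J\le36\oR\,C_{opt}+19(\Lambda+\oR)$. The first claim follows as in Theorem~\ref{th:cap}. The matrix $(1+\varepsilon)M$ is reciprocal and its row sums are at most $3\oR/2$. The same bound applied to it gives
\[
2J_\varepsilon+1+\varepsilon\le108\oR\,C^\varepsilon_{opt}+59(\Lambda+\oR).
\]
By Proposition~\ref{prp:upper}, the economic and congestion costs of Policy B sum to at most $\max\{\omega,1/\varepsilon\}$ times the left-hand side. Its baseline mortality is at most $\kappa\gamma_0$, because $\int_0^Ti_j\,dt\le1$.
\end{proof}

\subsection{Suppression regime}
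An infection has baseline cost $\kappa\gamma_0$, while keeping one person in lockdown until the horizon costs $T$. When the former exceeds the latter by at least one, we can treat the whole objective \eqref{eq:cost}, and both $\oR$ and $\varepsilon$ disappear from the bound. The argument is a dynamic relative of the primal-dual analysis of vertex cover \cite{baryehuda}, in which the epidemic itself supplies the dual variables.

\begin{theorem}\label{th:two}
Let Assumption~\ref{as:main} hold, let $1<T\le\kappa\gamma_0-1$, and let the threshold satisfy $\kappa\gamma_d(\iota)\,\iota\,T\le1$. Then
\[
C_B\le\omega\Big[\frac{2T+1}{T-1}\,C_{opt}+\Lambda+2\Big].
\]
\end{theorem}\medskip
\begin{proof}
Unstarred variables refer to Policy B, and starred ones to an arbitrary control $L^*$. Let $D:=\int_0^T(L^*+d^*)\,dt$. Since $d^*\le a^*=i^*+r^*$,
\[
\|D\|_1\le E(L^*)+(1+T)\int_0^T\|i^*\|_1dt\le C(L^*).
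\]
Fix $t$, and apply Lemma~\ref{lem:growth} to $L^*$ on $[0,T]$ with the constant vector $w=y(t)$. With $p(t):=y(t)\,(My(t))$, this reads
\[
T\,Q(y(t))\le\Lambda+2\ip{p(t)}{D}.
\]
Under Policy B, $a_j\le\iota(T+1)\le\iota\kappa\gamma_0\le1/T$. Hence, by \eqref{eq:flow},
\[
\frac1T\int_0^Tp_j\,dt\le\frac1{T-1}\int_0^Tv_j(v_j+\dot v_j)\,dt\le\frac{T+1/2}{T-1}.
\]
Averaging over $t$, we obtain
\[
\int_0^TQ(y)\,dt\le\Lambda+\frac{2T+1}{T-1}\,C(L^*).
\]
By \eqref{eq:EB} and \eqref{eq:energy}, $E_B\le\omega\big(\int_0^TQ(y)\,dt+1\big)$. The remaining terms of $C_B$ sum to at most $\kappa\gamma_d(\iota)\iota T\le1$. Taking the infimum over $L^*$ completes the proof.
\end{proof}\medskip

The factor tends to two as $T\to\infty$ and $\delta\to0$. The next proposition shows that the optimal control problem contains vertex cover within this same regime.

\begin{proposition}\label{prp:hard}
Consider a simple graph on $n$ vertices whose minimum vertex cover has size $\nu\ge1$, and an integer $P\ge12n$. Let $N_j=1/n$, let $\beta_{jk}=P^2$ on edges and $\beta_{jk}=0$ otherwise, and let
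\[
T=P,\quad\kappa\gamma_0=P^2,\quad\gamma_1=0,\quad i_j(0)=\iota=P^{-3}.
\]
Then the hypotheses of Theorem~\ref{th:two} hold, and
\[
(1-P^{-1/2})(P-1-4n^2)\le\frac n\nu\,C_{opt}\le P+1 .
\]
\end{proposition}
\begin{proof}
The proof is in the Appendix.
\end{proof}\medskip

Take $P=Kn^2$. As $K\to\infty$, uniformly over graphs, $C_{opt}/(\nu P/n)\to1$ and $(\Lambda+2)/C_{opt}\to0$. An efficient algorithm that estimates $C_{opt}$ on these instances within a fixed factor below two would therefore do the same for $\nu$. This is NP-hard under the Unique Games Conjecture \cite{khot}, and unconditionally according to the recent preprint \cite{openai}. In this sense, full knowledge of the network does not improve on the worst-case factor of the local rule.

\section{Conclusion}
We studied lockdowns that each group triggers on its own fraction of infected, in SIR networks with reciprocal contacts and with every group initially infected at a level below the threshold. Under local capacity constraints, their economic cost is within a factor $O(\oR)$ of the optimum for every horizon, up to an additive term, however many groups there are. A similar bound holds with congestion costs, relative to a slightly more transmissible disease, and in the suppression regime the factor is asymptotically two. Thus the case made in \cite{cianfanelli} for controlling the infected extends to these networks, where the local fraction of infected also indicates whom to lock down.

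Several questions remain. We do not know the correct dependence on $\oR$ in Theorem~\ref{th:cap}. Theorem~\ref{th:soft} bounds baseline mortality only additively, and a better comparison may require information on the network. Finally, our analysis does not cover hospitals shared among groups, or the large differences in lethality considered in \cite{acemoglu}.

\section*{Appendix}
We use two classical facts \cite{hlp} about bounded measurable functions $f,g\ge0$ on a finite interval $[0,b]$. Let $f^\downarrow$ be the nonincreasing function on $[0,b]$ with the same distribution as $f$. The Hardy--Littlewood inequality states that
\begin{equation}\label{eq:HL}
\int_0^bfg\,dt\le\int_0^bf^\downarrow g^\downarrow\,dt,
\end{equation}
and Hardy's inequality states that
\begin{equation}\label{eq:hardy}
\int_0^b\Big(\frac1t\int_0^tf\Big)^2dt\le4\int_0^bf^2\,dt .
\end{equation}

\subsection*{Proof of Proposition \ref{prp:upper}}
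Since $J_\varepsilon$ is nondecreasing in $T$, by monotone convergence we may assume $T<+\infty$. Multiply \eqref{eq:energy} by $1+\varepsilon$, subtract $\int\|y\|_2^2\,dt$ from both sides, and use $v\ge y$ and \eqref{eq:EB}. This gives
\begin{multline*}
\frac{E_B}\omega+\varepsilon\int_0^T\|v\|_2^2\,dt\\
\le1+\varepsilon+\int_0^T\big(Q_\varepsilon(y)-\ip{a}{y^2}\big)dt .
\end{multline*}
It remains to bound the last integral by $2J_\varepsilon$. We use only the facts that the matrix is nonnegative and that
\begin{equation}\label{eq:only}
0\le y_j\le1,\qquad\iota\int_0^ty_j\,dt'\le r_j(t)\le a_j(t)\le1 .
\end{equation}
The argument is therefore the same for every $\varepsilon$, and we drop the subscript.

Let $u_j:=y_j^\downarrow$, where each group is rearranged separately. Rearrangement preserves $\int y_j^2\,dt$, so \eqref{eq:HL} gives
\[
\int_0^TQ(y)\,dt\le\int_0^TQ(u)\,dt .
\]
For the immunity term, \eqref{eq:only} gives
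\begin{align*}
\int_0^Ta_jy_j^2\,dt
&\ge\iota\iint_{0<t'<t<T}y_j(t')\,y_j(t)^2\,dt'dt\\
&\ge\frac\iota2\iint_{[0,T]^2}\min\{y_j(t'),y_j(t)\}^3\,dt'dt\\
&=\iota\int_0^Tt\,u_j(t)^3\,dt .
\end{align*}
The equality holds because the double integral over $[0,T]^2$ depends only on the distribution of $y_j$, and $u_j$ is nonincreasing. Hence
\[
\int_0^T\big(Q(y)-\ip{a}{y^2}\big)dt\le\int_0^T\big(Q(u)-\iota t\|u\|_3^3\big)dt .
\]
The integrand on the right is at most $G(\iota t)$. The times with $\iota t\le1$ thus contribute at most $J$.

If $\iota T>1$, we must also consider the times with $\tau:=\iota t>1$. By monotonicity and \eqref{eq:only}, $\tau u_j(t)\le\iota\int_0^Ty_j\,dt'\le1$. So $w:=\tau u(t)$ lies in $[0,1]^n$, and
\[
Q(u)-\tau\|u\|_3^3=\frac{Q(w)-\|w\|_3^3}{\tau^2}\le\frac{G(1)}{\tau^2}.
\]
These times contribute at most $G(1)/\iota$. This is at most $J$, because $\Theta=1$ and $G$ is nonincreasing.

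\subsection*{Proof of Proposition \ref{prp:lower}}
If $\Theta\le10\iota$, then $J\le10\oR$ and both claims hold. Otherwise, define
\[
\tau=\tau(t):=\iota(t+1),
\]
and let $t_1>0$ solve $10\,\tau(t_1)=\Theta$. Then $t_1$ is finite, $t_1\le T$, and $\iota\le\tau\le1/10$ on $[0,t_1]$. Fix any control. We split the fraction ever infected as $a=m+\xi$, and measure the size of $\xi$, by setting
\[
m_j:=\min\{a_j,\tau\},\qquad X:=\int_0^{t_1}\frac{\|\xi\|_1}{\tau}\,dt .
\]
We prove in three steps that
\begin{equation}\label{eq:goal}
J\le36\oR\,E(L)+5\oR X+19(\Lambda+\oR),
\end{equation}
and we bound $X$ in a fourth.

\emph{1) The maximizers are monotone.} This is a standard lattice argument \cite{topkis}. Let $F_\sigma(w):=Q(w)-\sigma\|w\|_3^3$, and for each $\sigma\ge0$ choose a maximizer $w^\sigma$ of $F_\sigma$ on $[0,1]^n$. Write $\vee$ and $\wedge$ for the componentwise maximum and minimum. Since $\beta_{jk}\ge0$ and all the other terms depend on a single coordinate,
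\[
F_\sigma(w\vee w')+F_\sigma(w\wedge w')\ge F_\sigma(w)+F_\sigma(w').
\]
Take $\sigma<\sigma'$, $w=w^\sigma$ and $w'=w^{\sigma'}$. Then
\begin{align*}
G(\sigma)+G(\sigma')&\ge F_\sigma(w\vee w')+F_{\sigma'}(w\wedge w')\\
&\ge G(\sigma)+G(\sigma')\\
&\quad+(\sigma'-\sigma)\big(\|w'\|_3^3-\|w\wedge w'\|_3^3\big).
\end{align*}
This forces $w'\le w$, so $w^\sigma$ is nonincreasing in $\sigma$.

If $w=w^\sigma$ and $w_j>0$, the partial derivative
$N_j\big(2(Mw)_j-2w_j-3\sigma w_j^2\big)$ of $F_\sigma$ is nonnegative. Hence $p=w\,(Mw)$ satisfies, for all $j$,
\begin{equation}\label{eq:price}
w_j^2\le p_j\le\oR,\qquad\|p-w^2\|_1=Q(w).
\end{equation}

\emph{2) Immunity grows slowly.} Integrate the equation for $s_j$, and use $z\le1$, $r\le a$ and $-\ln(1-\iota)\le2\iota$:
\[
m_j+\tfrac12m_j^2\le-\ln s_j\le2\iota+(Mm)_j+(M\xi)_j .
\]
Take the inner product with $m$. Since $\ip{m}{M\xi}=\ip{Mm}{\xi}\le\oR\tau\|\xi\|_1$, we get
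\[
\tfrac12\|m\|_3^3\le Q(m)+2\iota\tau+\oR\tau\|\xi\|_1 .
\]
The vector $m/\tau$ is admissible in the definition of $G(\tau/4)$, so
\[
Q(m)\le\tau^2G(\tau/4)+\tfrac14\|m\|_3^3 .
\]
Combining the last two inequalities,
\[
\frac{\|m\|_3^3}{\tau^2}\le4G(\tau/4)+\frac{8\iota}\tau+4\oR\,\frac{\|\xi\|_1}\tau .
\]
We integrate, using $dt=d\tau/\iota$ and $\ln(1/\iota)\le\Lambda$:
\begin{equation}\label{eq:speed}
\int_0^{t_1}\frac{\|m\|_3^3}{\tau^2}\,dt\le16J+8\Lambda+4\oR X .
\end{equation}

\emph{3) Lockdown makes up the difference.} Let $w(t):=w^{10\tau(t)}$. By step 1 it is admissible in Lemma~\ref{lem:growth}. Since $m_j\le1/10$,
\begin{align*}
2d_j&=\frac{2m_j}{1+\sqrt{1-m_j}}+\frac{2\xi_j}{\sqrt{1-m_j}+\sqrt{1-a_j}}\\
&\le1.03\,m_j+2.2\,\xi_j .
\end{align*}
By \eqref{eq:price} we have $\ip{p}{L}\le\oR\|L\|_1$, $\ip{p}{\xi}\le\oR\|\xi\|_1/(10\tau)$, and
\[
\ip{p}{m}\le\tfrac1{10}Q(w)+\ip{w^2}{m}.
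\]
Inserting these bounds in \eqref{eq:growth} gives
\begin{multline}\label{eq:step}
\int_0^{t_1}\big(0.897\,Q(w)-1.03\ip{w^2}{m}\big)dt\\
\le\Lambda+2\oR\,E(L)+0.22\,\oR X .
\end{multline}
By the choice of $w$, $Q(w)=G(10\tau)+10\tau\|w\|_3^3$. For $b\ge0$ and $c>0$, the maximum of $bx^2-cx^3$ over $x\ge0$ is $4b^3/(27c^2)$. Therefore
\[
1.03\,m_jw_j^2-8.97\,\tau w_j^3\le\frac{4\cdot1.03^3}{27\cdot8.97^2}\,\frac{m_j^3}{\tau^2}\le\frac{m_j^3}{490\,\tau^2},
\]
and the integrand in \eqref{eq:step} is at least
\[
0.897\,G(10\tau)-\frac{\|m\|_3^3}{490\,\tau^2}.
\]
Since $G\le\oR$,
\[
\int_0^{t_1}G(10\tau)\,dt=\frac1{10\iota}\int_{10\iota}^\Theta G(\sigma)\,d\sigma\ge\frac J{10}-\oR .
\]
Together with \eqref{eq:speed} and \eqref{eq:step}, this yields
\begin{multline*}
\Big(0.0897-\frac{16}{490}\Big)J\\
\le2\oR\,E(L)+0.23\,\oR X+1.02\,\Lambda+0.9\,\oR .
\end{multline*}
The coefficient of $J$ exceeds $1/18$, which proves \eqref{eq:goal}.

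\emph{4) The term $X$.} If the control satisfies \eqref{eq:cap}, then $a_j=i_j+r_j\le\iota+\iota t=\tau$. Thus $X=0$, and \eqref{eq:lowerA} follows.

For a general control, $\xi_j=\max\{a_j-\tau,0\}\le a_j^2/(4\tau)$, and
\[
\frac{a_j}\tau\le\frac1\iota\Big(i_j+\frac1t\int_0^ti_j\,dt'\Big).
\]
By \eqref{eq:hardy} and the triangle inequality in $L^2(0,t_1)$,
\[
X\le\frac14\int_0^{t_1}\frac{\|a\|_2^2}{\tau^2}\,dt\le\frac9{4\iota^2}\int_0^T\|i\|_2^2\,dt .
\]
Since $5\cdot9/4\le36$, \eqref{eq:goal} implies \eqref{eq:lowerB}.

\subsection*{Proof of Proposition \ref{prp:hard}}
The hypotheses of Theorem~\ref{th:two} follow by substitution, and $\Lambda=3\ln P$. Closing a minimum vertex cover completely stops all transmission, so $C_{opt}\le\nu P/n+1/P$. This gives the upper bound.

For the lower bound it is enough to consider controls with $C(L)\le2P$. The baseline mortality of group $j$ is $P^2r_j(T)/n$, so $r_j(T)\le2n/P\le1/6$. For $t\le T-1$, the inequality $\dot i_j\ge-i_j$ gives
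\[
r_j(T)\ge r_j(t)+(1-e^{-1})\,i_j(t)\ge a_j(t)/2 .
\]
Hence $s_j\ge1/2$ on $[0,T-1]$. On this interval, for every edge $\{j,k\}$,
\[
\frac d{dt}\ln(i_ji_k)\ge\frac{P^2z_jz_k}2\Big(\frac{i_k}{i_j}+\frac{i_j}{i_k}\Big)-2\ge P^2z_jz_k-2 .
\]
Integrating,
\[
\int_0^{T-1}z_jz_k\,dt\le\frac{2\Lambda+2P}{P^2}\le\frac8P .
\]
So $z_jz_k>1/P$ on a set of times of measure at most $8$. There are at most $n^2/2$ edges. Thus, on $[0,T-1]$ and outside a set of measure at most $4n^2$, the groups with $z_j\le P^{-1/2}$ form a vertex cover. At those times $\|L\|_1\ge(1-P^{-1/2})\,\nu/n$, and integrating gives the lower bound.

\end{document}
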